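# A short proof of efficiency for estimates based on direct and indirect observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the Ibragimov–Has'minskii model one sample comes from an unknown distribution $G$ and a second from the image of $G$ under a known kernel. Bickel and Ritov proved the efficiency of two estimates that reweight the first sample and bin the second. We derive their theorem from one inequality and one identity, with a Gaussian comparison for uniformity. The argument allows $o(n^{1/3})$ bins in place of $o(n^{1/5})$ and covers every $L_2$-bounded Donsker class. We also correct their condition for the bins to lose no information in the limit.

## 1 Introduction

Let $U$ have an unknown distribution $G$ on $\mathcal U$. Given $U=u$, let $Y$ have a known distribution $Q(\cdot|u)$ on $\mathcal Y$, and write $Q$ for the law of $Y$. The data are independent observations $X_1,\dots,X_n$, of which $m$ are copies of $U$ and $n-m$ are copies of $Y$. Each carries a label $\Delta$, equal to 1 for a direct observation $U$ and to 0 for an indirect observation $Y$. Put $\lambda=\lambda_n=m/n$ and $\gamma=(1-\lambda)/\lambda$. The problem is to estimate $Gh=\int h\,dG$ efficiently.

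The model is due to Ibragimov and Has'minskii (1983). The nonparametric maximum likelihood estimate was shown to be efficient by Vardi and Zhang (1992) for multiplicative censoring, and by van der Vaart (1994) under conditions on the kernel. Bickel and Ritov (1993), hereafter BR, noted that it can be inconsistent and proposed two estimates that need no condition on the kernel.

To define them, partition $\mathcal Y$ into cells $\mathcal Y_{n1},\dots,\mathcal Y_{nJ}$, where $J=J_n$. Let $k_j(u)=Q(\mathcal Y_{nj}|u)$, and for $z\in\mathbb R^J$ let $Kz=\sum_jz_jk_j$. Let $G_m$ be the empirical distribution of the direct observations $U_1,\dots,U_m$, and $\tilde q_j$ the fraction of the indirect observations in cell $j$. For $b\in\mathbb R^m$ put
$$G_bh=\frac1m\sum_{i=1}^m(1+b_i)h(U_i),\qquad q_j=Gk_j,\qquad q_j^*=G_mk_j,\qquad q_j(b)=G_bk_j .$$
Both estimates have the form $G_b$, where all $q_j(b)$ are positive and
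$$\varphi(b_i)=(Ks)(U_i)\quad(i\le m),\qquad s_j=\gamma\Big(\frac{\tilde q_j}{q_j(b)}-1\Big)\quad(j\le J).\tag{1.1}$$
The choice $\varphi(t)=t/(1+t)$, $t>-1$, gives the likelihood equation (1.6) of BR, with solution $\hat b$. The choice $\varphi(t)=t$ gives their equation (1.7), with solution $\tilde b$.

The proof in BR, the only one of their theorem known to us, takes ten lemmas. It linearizes (1.1) in $\mathbb R^m$, analyses a Newton-type iteration, and approximates the inverse of a random derivative by a deterministic operator. Further estimates carry the result from $\tilde b$ to $\hat b$. Our proof has three lemmas and needs none of these steps. It rests on two observations, both valid for $\hat b$ and $\tilde b$ at once.

(i) Taking the inner product of the equation for $s$ with $s$ gives existence and the rate.

(ii) Substituting the equation that defines the influence function into $G_bh$ gives the linear term plus an explicit second order remainder.

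For a single $h$, the only probabilistic calculation is the variance of a sample mean.

The ingredients have precedents. The passage from weights $b$ to multipliers $s$ is standard in empirical likelihood (Owen (1990)) and calibration (Deville and Särndal (1992)). For a growing number of constraints see Hjort, McKeague and Van Keilegom (2009) and Wang and Peng (2023). Aitchison and Silvey (1958) located roots of likelihood equations by Brouwer's theorem. Observation (ii) is closest to the identity of van der Laan (1995), which was applied to binned data by van der Laan (1996) and to sieved estimates by van der Laan and Gill (1999). That identity involves the influence function at the estimate, and so calls for empirical process conditions on a family of influence functions. Ours involves it only at the true $G$. Gaussian randomization follows Giné and Zinn (1984), and we use Khintchine's inequality as in Maurer (2016).

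**Convention.** The direct observations come first, and $m$ is nonrandom. The independent Bernoulli labels of BR are covered by conditioning on them, since then $\lambda_n\to\lambda_0\in(0,1)$ almost surely. If $m=n$, put $\tilde q=q$. As in BR, suprema over classes of functions are taken to be measurable.

Inside $G_m$, a function $g$ is identified with the vector $(g(U_i))_{i\le m}$, and $\|x\|_m^2=G_mx^2$. We write $\|\cdot\|_G$ and $\|\cdot\|_Q$ for $L_2$ norms, and $\|\cdot\|$ for the Euclidean norm on $\mathbb R^J$. Products and absolute values of vectors are coordinatewise, and a dot denotes the inner product.

Section 2 states the results. Section 3 discusses the hypotheses, and shows that one hypothesis of BR is insufficient for arbitrary partitions. Section 4 contains the proofs.

## 2 Main Results

Let $E_U$ and $E_Y$ denote conditional expectation given $U$ and given $Y$. Let $E_Y^{(n)}$ denote conditional expectation given the cell containing $Y$. Put $\kappa=\kappa_n=\min_jq_j$. Our conditions are as follows.

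R0: $\lambda_n\ge\epsilon>0$.

R1′: $n\kappa_n^3\to\infty$.

R2′: $\|E_Yg-E_Y^{(n)}g\|_Q\to0$ for every $g\in L_2(G)$.

R0 is as in BR. Their R1 requires $\liminf J_n\kappa_n>0$ and $J_n=o(n^{1/5})$. It implies R1′, and still does with $1/5$ replaced by $1/3$. Their R2 requires the largest probability of a cell that is not an atom to tend to zero. It implies R2′ when the cells are intervals of the line. For arbitrary cells it does not imply efficiency (section 3).

*Existence of $\hat b$ and $\tilde b$*

**Proposition 1.** *For either choice of $\varphi$, (1.1) has at most one solution with all $q_j(b)>0$. Under R0 and R1′ it has one with probability tending to 1.*

When there is no solution, put $b=0$.

*Asymptotic behaviour of linear functionals*

The operators
$$S=\lambda I+(1-\lambda)E_UE_Y,\qquad S_n=\lambda I+(1-\lambda)E_UE_Y^{(n)}$$
on $L_2(G)$ are self-adjoint and at least $\lambda I$. Their inverses therefore have norm at most $1/\lambda$. Put $f_h=S^{-1}h$, $f_h^{(n)}=S_n^{-1}h$, and
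$$\Psi_h=\Delta f_h(U)+(1-\Delta)(E_Yf_h)(Y),\qquad \Psi_h^{(n)}=\Delta f_h^{(n)}(U)+(1-\Delta)(E_Y^{(n)}f_h^{(n)})(Y).$$
Moments of these functions are computed with $P(\Delta=1)=\lambda$. Integrating $Sf_h=S_nf_h^{(n)}=h$ shows that both have mean $Gh$ given either value of $\Delta$. The function $\Psi_h-Gh$ is the efficient influence function; see Bickel, Klaassen, Ritov and Wellner (1993, section 6.5). We measure the loss from binning by
$$\eta_n(h)=\|(E_Y-E_Y^{(n)})f_h\|_Q .$$

For $\mathcal H\subset L_2(G)$, let $\mathcal H_\delta=\{h\in\mathcal H-\mathcal H:\|h\|_G\le\delta\}$. The class is *Donsker* if $\sqrt m(G_m-G)$ converges weakly in $\ell^\infty(\mathcal H)$ to a tight limit. BR call it *regular* if, with $\delta_n=\sup_{\mathcal H}\|h\|_m$,
$$\delta_n=O_P(1),\qquad \int_0^{\delta_n}\sqrt{\log D_n(x)}\,dx=O_P(1),\tag{2.1}$$
and, for small $\delta>0$ and all $t>0$,
$$P\Big(\sup_{\mathcal H_\delta}G_mh^2\ge2\delta\Big)\to0,\qquad \lim_{\delta\to0}\limsup_nP\Big(\int_0^\delta\sqrt{\log D_n(x,\delta)}\,dx\ge t\Big)=0.\tag{2.2}$$
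As in their proofs, $D_n(x)$ and $D_n(x,\delta)$ are understood as the $x$-packing numbers, for $\|\cdot\|_m$, of $\mathcal H$ and of $\{h\in\mathcal H-\mathcal H:\|h\|_m\le\delta\}$.

**Theorem 1.** *Assume R0 and R1′, and let $b$ be $\hat b$ or $\tilde b$.*

(i) *For every $h\in L_2(G)$,*
$$R_n(h)\equiv G_bh-\frac1n\sum_{i=1}^n\Psi_h^{(n)}(X_i)=O_P(n^{-1}\kappa_n^{-3/2})=o_P(n^{-1/2}).\tag{2.3}$$

(ii) *For every $h\in L_2(G)$,*
$$(1-\lambda)\,\eta_n(h)^2\le E(\Psi_h^{(n)}-\Psi_h)^2\le\lambda^{-2}\eta_n(h)^2.\tag{2.4}$$
*Under R2′, $\eta_n(h)\to0$. Whenever $\eta_n(h)\to0$, we have $G_bh=n^{-1}\sum_{i\le n}\Psi_h(X_i)+o_P(n^{-1/2})$.*

(iii) *Let $\mathcal H$ be regular or, more generally, Donsker and bounded in $L_2(G)$. Then (2.3) holds uniformly on $\mathcal H$. Suppose also that $\lambda_n\to\lambda_0$ and that $\eta_n(h)\to0$ for each $h\in\mathcal H$. Then $\sqrt n(G_b-G)$ converges weakly in $\ell^\infty(\mathcal H)$ to a tight centred Gaussian process with covariance $\operatorname{cov}(\Psi_{h_1},\Psi_{h_2})$, evaluated at $\lambda=\lambda_0$.*

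Taking for $\mathcal H$ the indicators of half lines gives the following.

**Corollary 1.** *Let $U$ be real, let R0, R1′ and R2′ hold, and let $\lambda_n\to\lambda_0$. Then the process $t\mapsto\sqrt n(G_b-G)(-\infty,t]$ converges weakly in the uniform norm.*

The proof has three steps.

1. Lemma 4.1 produces the solution and bounds $s$.
2. Lemma 4.2 bounds $R_n(h)$ by $\|s\|$ times a small factor. This gives (i). Part (ii) is a separate resolvent calculation.
3. Lemma 4.3 compares the processes that arise with a single Gaussian process on $\mathcal H$. This gives both uniformity and tightness in (iii).

## 3 Extensions, open problems

*The condition on the cells*

Let $\Pi_n$ be the orthogonal projection of $L_2(Q)$ onto the functions constant on cells, so that $E_Y^{(n)}=\Pi_nE_Y$. Then R2′ holds if $\Pi_nw\to w$ for a set of functions $w$ with dense span.

Suppose the cells are intervals and $w=1_{(-\infty,t]}$. Then $w-\Pi_nw$ is bounded by 1 and vanishes outside one cell. It vanishes almost surely on that cell too if the cell is an atom. So R2 of BR implies R2′. In a metric space, bounded Lipschitz functions $w$ show that R2′ holds if the diameter of the cell containing $Y$ tends to zero in probability.

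For arbitrary cells, part (ii) of Theorem 1 of BR is false as stated. Let $U$ be uniform on $\{-1,1\}$ and $Y=(V,U)$, with $V$ uniform on $[0,1)$ and independent of $U$. Take the cells $\{(j-1)/J_n\le V<j/J_n\}$, with $J_n\to\infty$ slowly, and let $\lambda_n\to\lambda_0\in(0,1)$. All three conditions of BR hold. For $h(u)=u$ we have $f_h=h$, $E_Y^{(n)}h=0$ and $\eta_n(h)=1$. The $k_j$ are constant, so $b=0$ solves (1.1) and both estimates equal $G_m$. Their asymptotic variance is $1/\lambda_0$, whereas $\operatorname{Var}\Psi_h=1$.

When $\lambda_n\to\lambda_0<1$, as in BR, our correction excludes no case in which their conclusions hold. By (2.4), $\eta_n(h)\to0$ is necessary for $E(\Psi_h^{(n)}-\Psi_h)^2\to0$. It is also necessary for the limit law in (iii). To see this, take the inner product of $S_nf_h^{(n)}-Sf_h=0$ with $f_h$. This gives $E[\Psi_h(\Psi_h^{(n)}-\Psi_h)]=0$, whence
$$\operatorname{Var}\Psi_h^{(n)}=\operatorname{Var}\Psi_h+E(\Psi_h^{(n)}-\Psi_h)^2 .$$
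Moreover $\Psi_h^{(n)}-\Delta h(U)/\lambda$ is uniformly $O(\kappa_n^{-1/2})=o(\sqrt n)$, by (4.6) and (4.7) below. So the sum in (2.3) satisfies Lindeberg's condition, and the efficient limit law forces the last term of the display to vanish.

*The condition on $\mathcal H$*

If $Q(\cdot|u)$ does not depend on $u$, then $G_b=G_m$. Hence no theorem valid for all kernels can go beyond Donsker classes. Part (iii) makes precise an informal remark of BR that weak convergence of the ordinary empirical process should suffice.

*Partitions chosen from data*

If the partition is built from an independent pilot sample, as in Theorem 2 of BR, our theorem applies conditionally on that sample. The $o_P$ statements and the weak convergence then hold unconditionally, provided $n\kappa_n^3\to\infty$ and $\eta_n(h)\to0$ in probability. For this, pass to almost surely convergent subsequences. Countably many $h$ suffice, because $\mathcal H$ is totally bounded and $\eta_n$ is a seminorm bounded by $\epsilon^{-1}\|\cdot\|_G$.

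*How small can the cells be?*

We do not know whether the exponent 3 in R1′ can be lowered without further assumptions. Like BR, we leave open the case $\lambda_n\to0$.

## 4 Lemmas and proofs for section 2

Since $(k_j(u))_{j\le J}$ is a probability vector, Jensen's inequality gives, for $z\in\mathbb R^J$,
$$\sup_u|Kz(u)|\le\|z\|,\qquad \|Kz\|_m^2\le\sum_jq_j^*z_j^2,\qquad\|Kz\|_G^2\le\sum_jq_jz_j^2.\tag{4.1}$$
Put
$$d=\|q^*-q\|+(1-\lambda)\|\tilde q-q\|,\qquad A_n=\{d\le\epsilon\kappa/16\}.$$
Both $q^*$ and $\tilde q$ are averages of independent vectors with mean $q$ and norm at most 1. Hence
$$Ed\le m^{-1/2}+(n-m)^{1/2}/n\le2m^{-1/2},\tag{4.2}$$
and $P(A_n)\to1$ under R0 and R1′.

The inverse $\psi$ of $\varphi$ is $t/(1-t)$ or $t$. In either case,
$$|\psi(t)-t|\le2t^2,\qquad|\psi(t)|\le2|t|,\qquad t\psi(t)\ge0\qquad(|t|\le1/4).\tag{4.3}$$

**Lemma 4.1.** *On $A_n$, (1.1) has a solution with all $q_j(b)>0$ and*
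$$\|s\|\le\frac{4d}{\epsilon\kappa}\le\frac14,\qquad\|Ks\|_m\le\frac{3d}{\epsilon\sqrt\kappa}.\tag{4.4}$$

**Proof.** For $\|s\|\le1/4$, put $b=\psi(Ks)$ and
$$\Phi_j(s)=s_jq_j(b)+\gamma\,(q_j(b)-\tilde q_j).$$
By (4.1) and (4.3), $|b_i|\le1/2$, so $q_j(b)\ge q_j^*/2\ge\kappa/4$. A zero of $\Phi$ therefore solves (1.1). We have $s\cdot(q(b)-q^*)=G_m(b\,Ks)\ge0$ and $\gamma\|\tilde q-q^*\|\le d/\epsilon$. Hence
$$s\cdot\Phi(s)\ \ge\ \frac12\sum_jq_j^*s_j^2-\frac d\epsilon\|s\|\ \ge\ \|s\|\Big(\frac\kappa4\|s\|-\frac d\epsilon\Big).\tag{4.5}$$
This is nonnegative on the sphere $\|s\|=1/4$. If $\Phi$ had no zero in the ball, Brouwer's theorem would give a fixed point of $-\Phi/(4\|\Phi\|)$. That point would lie on the sphere and satisfy $s\cdot\Phi(s)<0$. So a zero exists.

At a zero, (4.5) gives the bound on $\|s\|$. With (4.1) it also gives $\|Ks\|_m^2\le2d\|s\|/\epsilon\le8d^2/(\epsilon^2\kappa)$. $\square$

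**Proof of Proposition 1.** Only uniqueness remains. If $(b,s)$ and $(b',s')$ are solutions, then
$$G_m[(\varphi(b)-\varphi(b'))(b-b')]=\sum_j(s_j-s_j')(q_j(b)-q_j(b'))\le0,$$
because $s_j$ is a nonincreasing function of $q_j(b)>0$. As $\varphi$ is strictly increasing, $b=b'$. $\square$

Given $h$, write $f=f_h^{(n)}$, and let $a_j=G(k_jf)/q_j$ be the value of $E_Y^{(n)}f$ on cell $j$. The equation $S_nf=h$ reads
$$h=\lambda f+(1-\lambda)Ka.\tag{4.6}$$
We use the version of $f$ for which (4.6) holds everywhere. Define
$$\zeta_j=k_j\,(f-a_j),\qquad F=|f|+K|a|.$$
Then $f$, $a$ and $\zeta=(\zeta_j)_{j\le J}$ are linear in $h$, and
$$G\zeta=0,\qquad\sum_j|\zeta_j|\le F,\qquad\sum_jq_ja_j^2\le Gf^2\le\epsilon^{-2}Gh^2.\tag{4.7}$$

**Lemma 4.2.** *On $A_n$, for every $h\in L_2(G)$,*
$$|R_n(h)|\le\|s\|\,\big(\|G_m\zeta\|+2\|Ks\|_m\|F\|_m\big).\tag{4.8}$$

**Proof.** By (4.6) and the definition of $\Psi_h^{(n)}$,
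$$G_bh=\lambda G_m[(1+b)f]+(1-\lambda)\,q(b)\cdot a,\qquad\frac1n\sum_{i=1}^n\Psi_h^{(n)}(X_i)=\lambda G_mf+(1-\lambda)\,\tilde q\cdot a.$$
By (1.1), $(1-\lambda)(\tilde q_j-q_j(b))=\lambda s_jq_j(b)$. Subtract, and use $s\cdot\zeta=fKs-K(sa)$, to get
$$\begin{aligned}R_n(h)&=\lambda G_m\big[bf-(1+b)K(sa)\big]\\&=\lambda\,s\cdot G_m\zeta+\lambda G_m\big[(b-Ks)f-bK(sa)\big].\end{aligned}$$
By (4.1) and (4.3), $|b-Ks|\le2\|s\||Ks|$ and $|b|\le2|Ks|$. Also $|K(sa)|\le\|s\|K|a|$. The last integrand is thus at most $2\|s\||Ks|F$ in absolute value, and the Cauchy–Schwarz inequality gives (4.8). $\square$

**Proof of Theorem 1(i).** By (4.2) and (4.4), $\|s\|=O_P(n^{-1/2}\kappa^{-1})$ and $\|Ks\|_m=O_P(n^{-1/2}\kappa^{-1/2})$. So (2.3) follows from (4.8) once
$$\|G_m\zeta\|=O_P(n^{-1/2}),\qquad\|F\|_m=O_P(1).\tag{4.9}$$
By (4.7) and (4.1), both $mE\|G_m\zeta\|^2$ and $E\|F\|_m^2$ are at most $GF^2\le4\epsilon^{-2}Gh^2$. $\square$

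**Proof of Theorem 1(ii).** Since
$$S_n(f_h^{(n)}-f_h)=(S-S_n)f_h=(1-\lambda)E_U(E_Y-E_Y^{(n)})f_h,$$
we have $\|f_h^{(n)}-f_h\|_G\le\gamma\eta_n(h)$. Hence $\|E_Y^{(n)}f_h^{(n)}-E_Yf_h\|_Q\le(\gamma+1)\eta_n(h)=\eta_n(h)/\lambda$. This norm is also at least $\eta_n(h)$, which is the distance from $E_Yf_h$ to the functions constant on cells. This proves (2.4).

As $\lambda$ ranges over $[\epsilon,1]$, $f_h$ varies continuously and so stays in a compact subset of $L_2(G)$. Under R2′ the contractions $E_Y-E_Y^{(n)}$ tend to zero uniformly on compact sets, so $\eta_n(h)\to0$. Finally, $n^{-1/2}\sum_{i\le n}(\Psi_h^{(n)}-\Psi_h)(X_i)$ has mean zero and variance $E(\Psi_h^{(n)}-\Psi_h)^2$. $\square$

For (iii) we use five textbook facts, none of which involves the kernel or the estimates. They are in Ledoux and Talagrand (1991, chapters 3, 4, 6, 11 and 14). For (d) see also van der Vaart and Wellner (1996, sections 2.3 and 2.9).

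Let $\xi_1,\xi_2,\dots$ be independent standard normal variables. Let $W$ be the centred Gaussian process on $L_2(G)$ with covariance $G(h_1h_2)$. Take the $\xi_i$, $W$ and the data to be independent, and write
$$\nu_n(g)=n^{-1/2}\sum_{i=1}^n\big(g(X_i)-Eg(X_i)\big),\qquad B_m(h)=m^{-1/2}\sum_{i=1}^m\xi_ih(U_i).$$

(a) *Symmetrization.* For any class of integrable functions, $E\sup_g|\nu_n(g)|\le\sqrt{2\pi}\,E\sup_g|n^{-1/2}\sum_{i\le n}\xi_ig(X_i)|$.

(b) *Sudakov–Fernique.* If separable centred Gaussian processes satisfy $E(Z'_t-Z'_{t'})^2\le E(Z_t-Z_{t'})^2$ for all $t,t'$, then $E\sup Z'\le E\sup Z$.

(c) *Khintchine.* For $z\in\mathbb R^J$, $\|z\|\le\sqrt3\,2^{-J}\sum_{\sigma\in\{-1,1\}^J}|\sigma\cdot z|$.

(d) *Giné–Zinn.* An $L_2(G)$-bounded class $\mathcal H$ is Donsker if and only if it is totally bounded in $L_2(G)$ and $\sup_{\mathcal H_\delta}|B_m|\to0$ in probability as $m\to\infty$ and then $\delta\to0$. In that case the convergence also holds in mean, and $E\sup_{\mathcal H_\delta}|W|\to0$ as $\delta\to0$.

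(e) *Dudley.* Let $\mathcal F$ contain 0, lie in $\{\|h\|_m\le r\}$, and have $\|\cdot\|_m$-packing numbers $D(x)$. Given the data, the mean of $\sup_{\mathcal F}|B_m|$ is at most a universal constant times $\int_0^r\sqrt{\log D(x)}\,dx$.

Put $M=2+d/\kappa$. Then $q_j^*+(1-\lambda)\tilde q_j\le Mq_j$ for all $j$, and $EM=O(1)$ by (4.2). Define
$$Z_n=B_m+M^{1/2}W,\qquad\Gamma_n(\mathcal F)=E\sup_{\mathcal F}|Z_n|.$$
Given the data, $Z_n$ is a linear centred Gaussian process with variance $v_n(h)^2=G_mh^2+M\,Gh^2$. By (4.6), $F\le(|h|+K|a|)/\lambda$. So (4.1) and (4.7) give
$$\|F\|_m^2+(1-\lambda)\sum_j\tilde q_ja_j^2\ \le\ 2\epsilon^{-2}\Big(G_mh^2+M\sum_jq_ja_j^2\Big)\ \le\ 2\epsilon^{-4}v_n(h)^2.\tag{4.10}$$

**Lemma 4.3.** *Let $T$ be a nonrandom linear map taking each $h$ to a function of one observation. Suppose that $|Th|\le F(U)$ at a direct observation, and $|Th|\le|a_j|$ at an indirect observation in cell $j$. Then for every $\mathcal F\subset L_2(G)$,*
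$$E\sup_{h\in\mathcal F}|\nu_n(Th)|\le4\epsilon^{-2}\,\Gamma_n(\mathcal F).$$

**Proof.** Given the data, $h\mapsto n^{-1/2}\sum_{i\le n}\xi_iTh(X_i)$ is a linear centred Gaussian process. Its variance is at most the left side of (4.10). By linearity, its increments have variance at most those of $\sqrt2\,\epsilon^{-2}Z_n$. Apply (b) on $\mathcal F\cup(-\mathcal F)$, average over the data, and use (a). $\square$

**Proof of Theorem 1(iii).** Let $\mathcal H$ be Donsker and bounded in $L_2(G)$. By (d) and $EM=O(1)$,
$$\lim_{\delta\to0}\limsup_n\Gamma_n(\mathcal H_\delta)=0.\tag{4.11}$$
Since $\mathcal H$ has finite $\delta$-nets and $E|Z_n(h)|=O(1)$ for each $h$, it follows that $\Gamma_n(\mathcal H)=O(1)$.

*Uniformity.* By (4.8), it suffices to prove (4.9) uniformly on $\mathcal H$. For each $\sigma\in\{-1,1\}^J$, (4.7) shows that $Th=\Delta\,\sigma\cdot\zeta(U)$ is centred and satisfies the hypothesis of Lemma 4.3. Hence, by (c),
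$$E\sup_{\mathcal H}\|G_m\zeta\|\le\sqrt3\,\max_\sigma E\sup_{\mathcal H}|G_m(\sigma\cdot\zeta)|\le\frac{4\sqrt{3n}}{\epsilon^2m}\,\Gamma_n(\mathcal H)=O(n^{-1/2}).$$
Next, $v_n(h)=\sqrt{\pi/2}\,E(|Z_n(h)|\mid\text{data})$, so $E\sup_{\mathcal H}v_n\le\sqrt{\pi/2}\,\Gamma_n(\mathcal H)$. By (4.10), $\sup_{\mathcal H}\|F\|_m=O_P(1)$.

*Weak convergence.* We now have $\sqrt n(G_b-G)h=\nu_n(\Psi_h^{(n)})+o_P(1)$ uniformly on $\mathcal H$. Apply Lemma 4.3 with $Th=\Psi_h^{(n)}$ and $\mathcal F=\mathcal H_\delta$. By (4.11), the leading term is asymptotically equicontinuous on the totally bounded set $\mathcal H$. It remains to identify the finite-dimensional limits.

Let $\Psi_h^0$ be $\Psi_h$ evaluated at $\lambda_0$. By (2.4) and the continuity of $f_h$ in $\lambda$, the variance of $\nu_n(\Psi_h^{(n)}-\Psi_h^0)$ tends to zero. The central limit theorem, applied to each of the two samples, gives Gaussian finite-dimensional limits for $\nu_n(\Psi_h^0)$. Their covariance is the stated one, because $E(\Psi_h^0\mid\Delta)$ does not depend on $\Delta$.

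*Regular classes.* Finally we check that a regular class is bounded and Donsker. It is bounded in $L_2(G)$ by $\delta_n=O_P(1)$ and the law of large numbers. Suppose that $N\ge2$ of its elements are pairwise more than $2x$ apart in $L_2(G)$. With probability tending to 1 they are so for $\|\cdot\|_m$. Then $\delta_n\ge x$, and the integral in (2.1) is at least $x\sqrt{\log N}$. So $N$ is bounded for each $x$, and $\mathcal H$ is totally bounded.

By the first part of (2.2), $\mathcal H_\delta\subset\{h\in\mathcal H-\mathcal H:\|h\|_m\le\sqrt{2\delta}\}$ with probability tending to 1. By (e), the second part of (2.2) and Markov's inequality, $\sup_{\mathcal H_\delta}|B_m|\to0$ in probability as $m\to\infty$ and then $\delta\to0$. By (d), $\mathcal H$ is Donsker. $\square$
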